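\documentclass[11pt,letterpaper]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathtools,mathrsfs,enumitem}
\usepackage[totalwidth=480pt,totalheight=680pt]{geometry}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{plain}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[definition]{Remark}
\addtokomafont{disposition}{\normalfont\scshape}
\numberwithin{equation}{section}

\newcommand{\PP}{\mathscr{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\lc}{\preceq_{\textnormal{c}}}
\newcommand{\MCov}{\textnormal{MCov}}
\newcommand{\MT}{\mathsf{MT}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\HH}{\mathcal{H}}
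\newcommand{\JJ}{\mathcal{J}}
\DeclareMathOperator{\bary}{bary}
\DeclareMathOperator{\Law}{Law}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\id}{id}
\DeclareMathOperator{\logit}{logit}

\begin{document}

\title{\LARGE $q$-Bass values determine strictly irreducible marginals on the line up to two symmetries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\small\noindent\textsc{Abstract.}
Let $P^q(\mu,\nu)$ be the value of the martingale optimization problem behind $q$-Bass martingales, with marginals $\mu,\nu$ and reference measure $q$, all with finite second moments. If $\mu$ is a point mass, these values determine $\nu$ as $q$ varies. We ask how far this extends to general initial laws on the real line. We construct two transformations of compactly supported marginals which preserve the value for every $q$. One comes from the conjugation of partitions. It changes both marginals and exchanges the Bass measure with the second derivative of the convex potential. The other reflects $\mu$ alone, and applies when $\nu$ is uniform.

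\smallskip
Our main result is that, among strictly irreducible pairs on the line, there are no other coincidences. Within this class the values determine both marginals, except possibly when $\nu$ is uniform or has atoms at both ends of a bounded support. In those cases there is at most one other pair with the same values, and it is explicit.

\bigskip\noindent\textit{MSC 2020 subject classifications:} Primary 60G42, 49Q22; secondary 60E15.

\bigskip\noindent\textit{Keywords and phrases:} martingale transport, Bass martingale, convex order, conjugate distribution, inverse problem
\end{abstract}

\section{Introduction}

\subsection{Martingale optimization problem}

By a \emph{pair} we mean two laws $\mu,\nu\in\PP_2(\R)$ in convex order, $\mu\lc\nu$. Let $\MT(\mu,\nu)$ be the set of their martingale couplings $\pi(dx,dy)=\mu(dx)\pi_x(dy)$, and let $\MCov(p,q)$ be the largest value of $\E[YZ]$ with $Y\sim p$ and $Z\sim q$. For a reference measure $q\in\PP_2(\R)$, Tschiderer \cite{Tsc24} considers
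\begin{equation}\label{eq:primal}
P^q(\mu,\nu)\coloneqq\sup_{\pi\in\MT(\mu,\nu)}\int\MCov(\pi_x,q)\,\mu(dx).
\end{equation}
For atomless $q$ he proves a dual formula and introduces \emph{$q$-Bass martingales} to describe the optimizer. Such a martingale from $\mu$ to $\nu$ consists of a convex function $v$ and a \emph{Bass measure} $\alpha$ such that, for independent $A\sim\alpha$ and $Z\sim q$,
\[
v'(A+Z)\sim\nu\qquad\text{and}\qquad\E[v'(A+Z)\mid A]\sim\mu .
\]

Allowing $q$ to vary attaches to each pair a whole function $q\mapsto P^q(\mu,\nu)$. For a point mass $\mu$ this function is $\MCov(\nu,\cdot\,)$. It characterizes the convex order, and hence determines $\nu$; see \cite{AP22,WZ23} and the footnote in \cite[Section 2.2]{Tsc24}. We ask what the function determines for general $\mu$.

\begin{definition}
Two pairs are \emph{equivalent} if $P^q(\mu_1,\nu_1)=P^q(\mu_2,\nu_2)$ for every $q\in\PP_2(\R)$.
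\end{definition}

By the Cauchy--Schwarz inequality, $P^q(\mu,\nu)$ is Lipschitz in $q$ for the quadratic Wasserstein distance. So it makes no difference if only atomless $q$, or only smooth densities, are admitted. Taking $q=\delta_1$ shows that equivalent pairs have the same barycenter.

\subsection{Two symmetries}

Write $S_p(y)\coloneqq p((y,\infty))$ for the survival function of a law $p$.

\begin{definition}
The \emph{conjugate} $p^\dagger$ of a law $p$ on $[0,1]$ is the law of $S_p(U)$, where $U$ is uniform on $[0,1]$. On any other compact interval $I$, conjugation is defined through the increasing affine bijection between $I$ and $[0,1]$.
\end{definition}

The regions under the graphs of $S_p$ and $S_{p^\dagger}$ are mirror images in the diagonal of the unit square. In particular $p^{\dagger\dagger}=p$ and $\bary(p^\dagger)=\bary(p)$. Our first result shows that the values do not determine the marginals.

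\begin{theorem}\label{thm:sym}
Let $(\mu,\nu)$ be a pair supported in a compact interval $I$.
\begin{enumerate}[label=(\arabic*)]
\item\label{sym:conj} $(\nu^\dagger,\mu^\dagger)$ is a pair, and it is equivalent to $(\mu,\nu)$.
\item\label{sym:bass} Let $I=[0,1]$, let $q$ be atomless, and let $(v,\alpha)$ be a $q$-Bass martingale from $\mu$ to $\nu$ for which $\beta\coloneqq v''$ is a probability measure and $v'(-\infty)=0$. Let $A\sim\alpha$ and $B\sim\beta$. If $w'$ is the distribution function of $-A$, then $(w,\Law(-B))$ is a $q$-Bass martingale from $\nu^\dagger$ to $\mu^\dagger$.
\item\label{sym:refl} If $\nu$ is uniform on $I$ and $\check\mu$ is the reflection of $\mu$ in the midpoint of $I$, then $(\check\mu,\nu)$ is equivalent to $(\mu,\nu)$.
\end{enumerate}
\end{theorem}

For example, conjugation on $[-4,4]$ shows that the pairs
\[
\Big(\tfrac12\delta_{-1}+\tfrac12\delta_1,\ \tfrac14\delta_{-4}+\tfrac12\delta_0+\tfrac14\delta_4\Big)
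\qquad\text{and}\qquad
\Big(\tfrac12\delta_{-2}+\tfrac12\delta_2,\ \tfrac38\delta_{-4}+\tfrac14\delta_0+\tfrac38\delta_4\Big)
\]
have the same value for every $q$. Martingales between these marginals have expected squared increments $7$ and $8$, respectively. So even this quantity cannot be recovered from the values.

\subsection{Rigidity}

For $p\in\PP_1(\R)$ with quantile function $Q_p$, put
\[
h_p(\theta)\coloneqq\int_{1-\theta}^1Q_p(u)\,du-\theta\bary(p),\qquad0\leqslant\theta\leqslant1.
\]
If $\mu\lc\nu$ and $\nu$ is not a point mass, irreducibility of $(\mu,\nu)$ amounts to $h_\mu<h_\nu$ on $(0,1)$; see \cite[Proposition 1.8]{AM26a}. We use the following terminology from \cite{BHP26}.

\begin{definition}
Laws $\mu\lc\nu$ on $\R$ are \emph{strictly irreducible} if $h_\mu<h_\nu$ on $(0,1)$ and $\supp\mu$ is a compact subset of the interior of $\conv(\supp\nu)$.
\end{definition}

The support of $\nu$ may be unbounded, and no densities are required. Our main result says that, in this class, Theorem \ref{thm:sym} accounts for all the information that is lost.

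\begin{theorem}\label{thm:rigid}
Two strictly irreducible pairs $(\mu_1,\nu_1)$ and $(\mu_2,\nu_2)$ on the real line are equivalent if and only if one of the following holds.
\begin{enumerate}[label=(\arabic*)]
\item\label{rig:eq} The pairs are equal.
\item\label{rig:conj} The interval $I=\conv(\supp\nu_1)$ is compact, $\nu_1$ has atoms at both of its endpoints, and $(\mu_2,\nu_2)=(\nu_1^\dagger,\mu_1^\dagger)$, the conjugates being taken on $I$.
\item\label{rig:refl} The measure $\nu_1=\nu_2$ is uniform on a compact interval, and $\mu_2$ is the reflection of $\mu_1$ in its midpoint.
\end{enumerate}
\end{theorem}

The proof views a martingale coupling as the array $(x,y)\mapsto S_{\pi_x}(y)$, whose row and column integrals are prescribed by $\mu$ and $\nu$. The values \eqref{eq:primal} determine the distribution of the entries of certain arrays of maximal entropy, but not the positions of these entries. We recover the positions from a thin block of columns near one end of $\nu$. This fails when $\nu$ is uniform near both ends, or ends in atoms. There we use analytic continuation to reach arrays which can be computed.

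\begin{remark}\
\begin{enumerate}[label=(\roman*)]
\item Both operations in Theorem \ref{thm:rigid} preserve strict irreducibility; for conjugation see Remark \ref{rem:irr}. So the exceptional cases do occur.
\item Irreducibility cannot be dropped. Take a pair supported in $(-t,t)$, and average its translates by $t$ and by $-t$. No martingale between the averaged marginals crosses the origin, so the new pair is equivalent to the old one. This gives a continuum of equivalent pairs.
\item Strictness cannot be dropped from the statement either. Let $\lambda$ be uniform on $[0,1]$, and let $(\mu,\lambda)$ be irreducible with $\mu\neq\check\mu$. Then $(\mu,\lambda)$, $(\check\mu,\lambda)$, $(\lambda,\mu^\dagger)$ and $(\lambda,\check\mu^\dagger)$ are four distinct equivalent irreducible pairs. We do not know whether the two symmetries generate all equivalences between irreducible pairs, and we do not treat higher dimensions. \hfill$\diamond$
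\end{enumerate}
\end{remark}

\subsection{Related literature}

For Gaussian $q$, problem \eqref{eq:primal} is the martingale Benamou--Brenier problem \cite{BVBHK20,BVBST23}. Its reformulation through the Bass functional is due to \cite{BVST23}, and Lemma \ref{lem:bassfun} is the same formula for general $q$. Existence of $q$-Bass martingales is established in \cite{AM26a,AM26b} on the line and in \cite{Erc26} in higher dimensions. We use the existence theorem of \cite{AM26b}. In dimension at least two, Bass martingales need not be optimal \cite{BHP26}; we do not use the optimality statement of \cite{Tsc24}. These works fix $q$ and the marginals. We know of no earlier result on recovering a pair from its values, beyond the case of a point mass \cite{AP22,WZ23}.

Conjugation is classical in the theory of matrices and functions with given margins \cite{Lor49,Gal57,Rys57,Kel61}. The relation between conjugate distributions and independent signals, which we use for Theorem \ref{thm:sym}\ref{sym:bass}, appears in \cite{HST21}. Fixed-point equations with a similar symmetry between two monotone functions occur in coding theory \cite{KRU15}. The logistic arrays of Section \ref{sec:log} are continuous versions of the maximum entropy matrices in \cite{Bar10,LM24}. Matrices with given margins whose entries are minimal for majorization are studied in \cite{OV06}.

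\section{Proof of the symmetry result}

\subsection{Survival functions}

We recall some standard formulas. Let $k(\theta,c)\coloneqq\min(\theta,c)-\theta c$. For $p\in\PP_1(\R)$, let $m_p$ be the restriction to $(0,1)$ of the image of Lebesgue measure under $S_p$. Then
\begin{equation}\label{eq:h}
h_p(\theta)=\int k(\theta,c)\,m_p(dc)=\inf_{t\in\R}\Big(\theta t+\int(y-t)^+\,p(dy)\Big)-\theta\bary(p),
\end{equation}
so that $-h_p''=m_p$. The map $p\mapsto m_p$ is a bijection from the centered laws in $\PP_1(\R)$ onto
\[
\MM\coloneqq\Big\{\text{measures $m\geqslant0$ on $(0,1)$ with }\int c(1-c)\,m(dc)<\infty\Big\}.
\]
For centered $p$ we have
\begin{equation}\label{eq:ends}
\sup\supp p=h_p'(0+)=\int(1-c)\,m_p(dc),\qquad\inf\supp p=h_p'(1-)=-\int c\,m_p(dc).
\end{equation}
For $p,q\in\PP_2(\R)$, Hoeffding's covariance identity, applied to the comonotone coupling, gives
\begin{equation}\label{eq:hoef}
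\MCov(p,q)-\bary(p)\bary(q)=\int h_p\,dm_q=\int h_q\big(S_p(y)\big)\,dy.
\end{equation}
In particular, $\MCov(\,\cdot\,,q)$ is concave and increasing in convex order.

We also need a second expression for the value.

\begin{lemma}\label{lem:bassfun}
For every pair $(\mu,\nu)$ and every atomless $q\in\PP_2(\R)$,
\[
P^q(\mu,\nu)=\inf_{\alpha\in\PP_2(\R)}\big(\MCov(\alpha*q,\nu)-\MCov(\alpha,\mu)\big).
\]
\end{lemma}

\begin{proof}
Given $\alpha$ and $\pi\in\MT(\mu,\nu)$, couple $A\sim\alpha$ and $X\sim\mu$ optimally. Conditionally on $(A,X)$, let $(Y,Z)$ be an optimal coupling of $\pi_X$ and $q$. Then $Z$ is independent of $A$, and
\[
\MCov(\alpha*q,\nu)\geqslant\E[(A+Z)Y]=\MCov(\alpha,\mu)+\int\MCov(\pi_x,q)\,\mu(dx).
\]
This proves ``$\leqslant$''.

By \cite[Propositions 2.1 and 2.7]{Tsc24}, $P^q(\mu,\nu)$ is the infimum of $\int\psi\,d\nu-\int V^*d\mu$, where $V=\int\psi^*(\,\cdot+z)\,q(dz)$ and $\psi$ ranges over the convex functions with $y^2/2-C\leqslant\psi(y)\leqslant C(1+y^2)$ for some $C$. For such $\psi$, the convex function $V^*$ is finite and grows at most quadratically. Hence $A\coloneqq(V^*)'_+(X)$, with $X\sim\mu$, has a law $\alpha\in\PP_2(\R)$, and
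\[
\int V^*d\mu=\E[AX]-\E[V(A)]\leqslant\MCov(\alpha,\mu)-\int\psi^*\,d(\alpha*q).
\]
Since $\int\psi\,d\nu+\int\psi^*d(\alpha*q)\geqslant\MCov(\alpha*q,\nu)$, we obtain ``$\geqslant$''.
\end{proof}

\subsection{Proof of Theorem \ref{thm:sym}}

\begin{proof}[Proof of Theorem \ref{thm:sym}]
\ref{sym:conj} We may assume $I=[0,1]$. For any two laws $\mu,\nu$ on $I$, an \emph{array} for $(\mu,\nu)$ is a Borel function $F\colon I^2\to[0,1]$ with
\[
\int_0^1F(u,y)\,dy=x(u)\coloneqq S_{\mu^\dagger}(u),\qquad\int_0^1F(u,y)\,du=S_\nu(y)
\]
almost everywhere. Note that $x(U)\sim\mu$. We claim that arrays exist if and only if $\mu\lc\nu$, and that in this case
\begin{equation}\label{eq:array}
P^q(\mu,\nu)=\bary(\mu)\bary(q)+\sup_F\iint h_q\big(F(u,y)\big)\,du\,dy.
\end{equation}

A coupling $\pi\in\MT(\mu,\nu)$ gives the array $F(u,y)=S_{\pi_{x(u)}}(y)$, which has the same value by \eqref{eq:hoef}. Conversely, let $F$ be an array. Let $p_u$ be the law on $I$ whose survival function is the non-increasing rearrangement of $F(u,\cdot\,)$. Then $\bary(p_u)=x(u)$, and $\rho\coloneqq\int p_u\,du$ satisfies
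\[
\int_t^1S_\rho(y)\,dy\leqslant\int_0^1\!\!\int_t^1F(u,y)\,dy\,du=\int_t^1S_\nu(y)\,dy,
\]
with equality at $t=0$. Thus $\rho\lc\nu$, and Strassen's theorem provides a martingale kernel $K$ with $\rho K=\nu$. The measure $\int\delta_{x(u)}\otimes(p_uK)\,du$ belongs to $\MT(\mu,\nu)$. By concavity and monotonicity of $\MCov(\,\cdot\,,q)$, its value is at least $\int\MCov(p_u,q)\,du$, which is the value of $F$ in \eqref{eq:array}. This proves the claim.

The transposition $F(u,y)\mapsto F(y,u)$ maps the arrays for $(\mu,\nu)$ bijectively onto those for $(\nu^\dagger,\mu^\dagger)$, and it preserves the integral in \eqref{eq:array}.

\medskip\noindent\ref{sym:bass} For independent random variables $V,W$, the laws of $\Prob(V\leqslant W\mid W)$ and $\Prob(V\leqslant W\mid V)$ are conjugate. Indeed, let $p$ be the first of these laws, and write $V$ as its quantile function evaluated at a uniform $U$ independent of $W$. Then the second conditional probability equals $p([U,1])=S_p(U)$ almost surely.

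Take $A,B,Z$ independent, with $Z\sim q$, and let $D=\{B\leqslant A+Z\}$. By assumption, $\Prob(D\mid A)\sim\mu$ and $\Prob(D\mid A,Z)\sim\nu$. The choices $(V,W)=(B,A+Z)$ and $(V,W)=(-A,Z-B)$ give $\Prob(D\mid B)\sim\nu^\dagger$ and $\Prob(D\mid B,Z)\sim\mu^\dagger$. Since $\Prob(D\mid B,Z)=w'(-B+Z)$, this is the assertion.

\medskip\noindent\ref{sym:refl} We may assume that $I$ is centered at $0$ and that $q$ is atomless. Then $h_\nu(c)=|I|\,c(1-c)/2$, and \eqref{eq:hoef} gives
\[
\MCov(\alpha*q,\nu)=\tfrac{|I|}4\,\E\big|A-\tilde A+Z-\tilde Z\big|,
\]
where $A,\tilde A\sim\alpha$ and $Z,\tilde Z\sim q$ are independent. This does not change if $\alpha$ is replaced by its reflection $\check\alpha$. As $\MCov(\check\alpha,\check\mu)=\MCov(\alpha,\mu)$, the assertion follows from Lemma \ref{lem:bassfun}.
\end{proof}

\begin{remark}\label{rem:irr}
On $I=[0,1]$, the measure $m_{p^\dagger}$ is the restriction of $p$ to $(0,1)$. Hence
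\[
h_{\mu^\dagger}(\theta)-h_{\nu^\dagger}(\theta)=\int(y-\theta)^+\,(\nu-\mu)(dy).
\]
If $(\mu,\nu)$ is irreducible and $\conv(\supp\nu)=I$, the right-hand side is positive on $(0,1)$, so $(\nu^\dagger,\mu^\dagger)$ is irreducible. Moreover, $p$ has atoms at $0$ and $1$ exactly when $\supp p^\dagger\subseteq(0,1)$. Thus the conjugate of a strictly irreducible pair as in Theorem \ref{thm:rigid}\ref{rig:conj} is a pair of the same kind. \hfill$\diamond$
\end{remark}

\section{Logistic couplings}\label{sec:log}

From now on all marginals are centered and all initial laws have compact support. We write $\Lambda(z)=1/(1+e^{-z})$ and $\logit=\Lambda^{-1}$. The letter $Z$ denotes a random variable with distribution function $\Lambda$, and $\lambda$ is Lebesgue measure on $(0,1)$.

\subsection{The logistic equation}

Let $\BB$ be the Banach space of functions in $L^\infty(\mu)$ with mean zero. We regard its elements as random variables under $\mu$. The identity function $\id$ is one of them. For $c\in[0,1]$ and $a\in\BB$, put
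\[
N(c,a)\coloneqq\frac{\ell e^a-1}{1-c+c\ell e^a}\in\BB,
\]
where $\ell=\ell(c,a)>0$ is chosen so that the mean is zero. The function $u\mapsto(u-1)/(1-c+cu)$ vanishes at $1$ and has derivative $(1-c+cu)^{-2}>0$. So $\ell$ exists, is unique, and satisfies $|\log\ell|\leqslant\|a\|$. For $0<c<1$,
\begin{equation}\label{eq:f}
f_c(a)\coloneqq c+c(1-c)N(c,a)=\Lambda\big(a+b_c(a)\big),
\end{equation}
where $b_c(a)$ is the real number for which the right-hand side has mean $c$. The map $c\mapsto b_c(a)$ is an increasing homeomorphism from $(0,1)$ to $\R$. It depends only on the law of $a$, and $|b_c(a)-\logit c|\leqslant\|a\|$. For $m\in\MM$ we define
\[
\Gamma_m(a)\coloneqq\int c(1-c)N(c,a)\,m(dc)\in\BB,\qquad
\Sigma(m,a)\coloneqq\int\Law\big(a+b_c(a)\big)\,m(dc).
\]
The measure $\Sigma(m,a)$ on $\R$ is the convolution of $\Law(a)$ with the image of $m$ under $c\mapsto b_c(a)$. We use the same notation for any bounded centered random variable in place of $a$.

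\begin{lemma}\label{lem:analytic}
The map $N$ is real-analytic on a neighbourhood of $[0,1]\times\BB$. Let $\omega_1,\dots,\omega_n$ be finite measures on $[0,1]$. Then
\[
\Phi(\varepsilon,a)\coloneqq\sum_j\int N(c,\varepsilon_ja)\,\omega_j(dc)
\]
is real-analytic on $\R^n\times\BB$. If all $\varepsilon_j\geqslant0$ and some $\varepsilon_j\omega_j\neq0$, then $\Phi(\varepsilon,\cdot\,)$ is injective, and its derivative is invertible at every point.
\end{lemma}

\begin{proof}
The analytic implicit function theorem shows that $\ell$, and hence $N$, is analytic. Since $[0,1]$ is compact, the power series in $a$ converge uniformly in $c$, so $\Phi$ is analytic. With $w\coloneqq\ell e^a(1-c+c\ell e^a)^{-2}$, which lies between $e^{-2\|a\|}$ and $e^{2\|a\|}$, we compute
\[
D_aN(c,a)\xi=w\Big(\xi-\frac{\int w\xi\,d\mu}{\int w\,d\mu}\Big).
\]
Therefore $D_a\Phi$ has the form
\[
(T\xi)(x)=\int K(x,x')\big(\xi(x)-\xi(x')\big)\,\mu(dx'),
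\]
with a symmetric kernel satisfying $0<K_0\leqslant K\leqslant K_1<\infty$. Evaluating at points where $\xi\in\BB$ is close to its essential supremum or infimum gives $\|T\xi\|\geqslant K_0\|\xi\|$. The constant kernel $1$ gives the identity on $\BB$. Interpolating the kernels linearly and applying the method of continuity, we see that $T$ is invertible. Finally, $\int\xi\,T\xi\,d\mu>0$ for $\xi\neq0$, and integrating this along segments proves injectivity.
\end{proof}

For a bounded open interval $J=(\theta,\theta')$, let $m^J$ be the image of $m|_J$ under $c\mapsto(c-\theta)/|J|$.

\begin{lemma}\label{lem:exist}
Let $(\mu,\nu)$ be strictly irreducible and $m=m_\nu$. There is $\theta_*\in(0,\frac12)$ with the following property. If $J\supseteq(\theta_*,1-\theta_*)$ is a bounded open interval and $\bar m\in\MM$ satisfies $\bar m\geqslant|J|\,m^J$, then $\bar m\neq0$ and the equation $\Gamma_{\bar m}(a)=\id$ has a unique solution $a\in\BB$.
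\end{lemma}

\begin{proof}
For $u\in[0,1]$, with division by zero interpreted as $+\infty$, put
\[
G_{\bar m}(u)\coloneqq\int\min\Big(\frac{1-c}{1-u},\frac cu\Big)\bar m(dc),
\qquad\text{so that}\qquad
G_{|J|m^J}(u)=\int_J\min\Big(\frac{\theta'-c}{1-u},\frac{c-\theta}u\Big)m(dc).
\]
By \eqref{eq:h} and \eqref{eq:ends}, strict irreducibility of $(\mu,\rho)$ means that $G_{m_\mu}<G_{m_\rho}$ on $[0,1]$. The function $G_{m_\mu}$ is continuous, since $m_\mu$ is finite. The functions $G_{|J|m^J}$ are lower semicontinuous, increase with $J$, and converge to $G_m$ as $J\uparrow(0,1)$. By compactness of $[0,1]$ they exceed $G_{m_\mu}$ once $J$ contains a suitable interval $(\theta_*,1-\theta_*)$. So $\bar m\neq0$, and if $\rho$ is the centered law with $m_\rho=\bar m$, then $(\mu,\rho)$ is strictly irreducible.

We now apply \cite[Theorem 1.1]{AM26b}, which states that a $q$-Bass martingale exists for irreducible marginals in $\PP_1(\R)$ and any absolutely continuous $q$. For logistic $q$ it provides a random variable $A$ independent of $Z$, and a non-decreasing function $T$ with limits $\inf\supp\rho$ and $\sup\supp\rho$ at $\mp\infty$, such that
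\[
T(A+Z)\sim\rho\qquad\text{and}\qquad g(A)\sim\mu,\qquad\text{where }g(t)\coloneqq\E[T(t+Z)].
\]
The ratio of two translates of the logistic density is bounded, so $g$ is finite and continuous. It is strictly increasing and has the same limits as $T$. Hence $a\coloneqq g^{-1}$ is bounded on $\supp\mu$.

Let $c=S_\rho(y)\in(0,1)$. The set $\{T>y\}$ is a half-line, so $\Prob(T(a(x)+Z)>y)=\Lambda(a(x)+b)$ for some $b$ not depending on $x$. This function has mean $c$. After subtracting a constant from $a$, it is therefore $f_c(a)$. Subtracting $S_\rho(y)$ and integrating in $y$ gives $\Gamma_{\bar m}(a)=\id$. Uniqueness follows from Lemma \ref{lem:analytic}.
\end{proof}

\subsection{What the values determine}

For $\pi\in\MT(\mu,\nu)$ we define
\[
\sigma_\pi\coloneqq\int m_{\pi_x}\,\mu(dx),\qquad
h_\pi(\theta)\coloneqq\int k(\theta,c)\,\sigma_\pi(dc)=\iint k\big(\theta,S_{\pi_x}(y)\big)\,\mu(dx)\,dy.
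\]
Thus $\sigma_\pi$ is the distribution of the entries $S_{\pi_x}(y)$ in $(0,1)$. Jensen's inequality gives $h_\pi\leqslant h_\nu$, and \eqref{eq:hoef} gives $P^q(\mu,\nu)=\sup_\pi\int h_\pi\,dm_q$.

\begin{lemma}\label{lem:dom}
If $(\mu_1,\nu_1)$ and $(\mu_2,\nu_2)$ are equivalent, then for every $\pi\in\MT(\mu_1,\nu_1)$ there is $\tilde\pi\in\MT(\mu_2,\nu_2)$ with $h_{\tilde\pi}\geqslant h_\pi$.
\end{lemma}

\begin{proof}
The set $\MT(\mu_2,\nu_2)$ is convex and weakly compact. By \eqref{eq:h} and the density of $C_b(\R)$ in $L^1(\mu_2)$,
\[
h_{\tilde\pi}(\theta)=\inf_{t\in C_b(\R)}\int\big(\theta t(x)+(y-t(x))^+\big)\,\tilde\pi(dx,dy),\qquad0<\theta<1.
\]
So $h_{\tilde\pi}(\theta)$ is concave and upper semicontinuous in $\tilde\pi$. Fix $\theta_1,\dots,\theta_n\in(0,1)$. Every convex combination $\sum_jw_j\delta_{\theta_j}$ equals $m_q$ for a finitely supported $q$. Hence
\[
\max_{\tilde\pi}\sum_jw_j(h_{\tilde\pi}-h_\pi)(\theta_j)=P^q(\mu_2,\nu_2)-\int h_\pi\,dm_q\geqslant0.
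\]
The minimax theorem \cite{Sio58} yields one $\tilde\pi$ with $h_{\tilde\pi}(\theta_j)\geqslant h_\pi(\theta_j)$ for all $j$. By the finite intersection property, some $\tilde\pi$ works for all $\theta$.
\end{proof}

Let $\JJ$ be the family of open intervals, called \emph{blocks}, obtained by removing finitely many \emph{cut points} from $(0,1)$. Given \emph{rates} $\varepsilon_J\geqslant0$, the \emph{block equation} of a pair $(\mu,\nu)$ with $m=m_\nu$ is
\begin{equation}\label{eq:block}
\sum_{J\in\JJ}|J|\,\Gamma_{m^J}(\varepsilon_Ja)=\id,\qquad a\in\BB.
\end{equation}
We call it \emph{regular} if $\varepsilon_Jm^J\neq0$ for some $J$. By Lemma \ref{lem:analytic} and the implicit function theorem, a solution of a regular equation persists under small changes of the rates, and depends continuously on them.

\begin{proposition}\label{prop:transfer}
Let $(\mu_i,\nu_i)$, $i=1,2$, be equivalent, and put $m_i=m_{\nu_i}$. Suppose that, for the same blocks and rates, both block equations are regular and have solutions $a_1,a_2$. Then $h_{\nu_1}=h_{\nu_2}$ at the cut points, and
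\[
\Sigma(m_1^J,\varepsilon_Ja_1)=\Sigma(m_2^J,\varepsilon_Ja_2)\qquad\text{for all }J\in\JJ.
\]
\end{proposition}

\begin{proof}
The measure $\Sigma(m,a)$ is vaguely continuous in $a$, so we may assume that all rates are positive. In the first two steps we consider one pair and omit its index.

\smallskip\noindent\emph{Step 1: a coupling.} For $c\in J=(\theta,\theta')$ put
\[
\phi_x(c)\coloneqq\theta+|J|\,f_{(c-\theta)/|J|}(\varepsilon_Ja)(x).
\]
This extends to an increasing homeomorphism of $[0,1]$ which fixes the cut points and satisfies $|\phi_x(c)-c|\leqslant Cc(1-c)$. Define $\pi_x$ by $S_{\pi_x}=\phi_x\circ S_\nu$. Since $\int\phi_x(c)\,\mu(dx)=c$, the second marginal of $\pi$ is $\nu$. By \eqref{eq:block}, $\bary(\pi_x)=\int(\phi_x(c)-c)\,m(dc)=x$. Thus $\pi\in\MT(\mu,\nu)$. Moreover, $\sigma_\pi^J$ is the image of $\Sigma(m^J,\varepsilon_Ja)$ under $\Lambda$.

\smallskip\noindent\emph{Step 2: a maximum property.} Say that $\tilde\pi\in\MT(\mu,\nu)$ \emph{respects the blocks} if $h_{\tilde\pi}=h_\nu$ at the cut points. The concave function $k(\theta,\cdot\,)$ has its only kink at $\theta$. By the equality case of Jensen's inequality, the condition therefore means that, for each $J$, we have $S_{\tilde\pi_x}(y)\in\bar J$ for almost all $(x,y)$ with $S_\nu(y)\in\bar J$. In particular, $\pi$ respects the blocks.

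Let $\eta(c)=-c\log c-(1-c)\log(1-c)$. For $\tilde\pi$ respecting the blocks, put
\[
\HH(\tilde\pi)\coloneqq\sum_J\frac{|J|}{\varepsilon_J}\int\eta\,d\sigma_{\tilde\pi}^J.
\]
This is finite, because Jensen's inequality gives $\int\eta\,d\sigma_{\tilde\pi}^J\leqslant\int\eta\,dm^J\leqslant C\int\eta\,dm=C\,\MCov(\nu,\Law(Z))$.

We claim that $\pi$ is the unique maximizer of $\HH$ among these couplings. Fix $y$ with $S_\nu(y)\in J$. Let $F(x)$ and $\tilde F(x)$ be the numbers $S_{\pi_x}(y)$ and $S_{\tilde\pi_x}(y)$, rescaled from $\bar J$ to $[0,1]$. They have the same $\mu$-mean, and $\eta'(F)=-\varepsilon_Ja-b$ with $b$ constant in $x$. By concavity,
\[
\frac{|J|}{\varepsilon_J}\int\big(\eta(\tilde F)-\eta(F)\big)\,d\mu\leqslant-\int a(x)\big(S_{\tilde\pi_x}(y)-S_{\pi_x}(y)\big)\,\mu(dx),
\]
with equality only if $\tilde F=F$. For $y$ with $S_\nu(y)$ in no block, the two survival functions agree. The integral of the right-hand side over all $y$ vanishes by Fubini's theorem, since $a$ is bounded and $\bary(\tilde\pi_x)=\bary(\pi_x)$. This proves the claim.

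We also note a monotonicity property. At the point $\theta+|J|s$ of $J=(\theta,\theta')$, the function $h_{\tilde\pi}$ exceeds its chord over $J$ by $|J|\int k(s,c)\,\sigma_{\tilde\pi}^J(dc)$. Furthermore,
\[
\eta(c)=\int_0^1\frac{k(s,c)}{s(1-s)}\,ds.
\]
So $\HH(\tilde\pi)$ depends only on the function $h_{\tilde\pi}$, and it is increasing in $h_{\tilde\pi}$ when the values at the cut points are fixed.

\smallskip\noindent\emph{Step 3: comparison.} Let $\pi_1,\pi_2$ be the couplings of Step 1 for the two pairs. Lemma \ref{lem:dom} gives $\tilde\pi_i\in\MT(\mu_i,\nu_i)$ with $h_{\tilde\pi_2}\geqslant h_{\pi_1}$ and $h_{\tilde\pi_1}\geqslant h_{\pi_2}$. At each cut point,
\[
h_{\nu_1}=h_{\pi_1}\leqslant h_{\tilde\pi_2}\leqslant h_{\nu_2}=h_{\pi_2}\leqslant h_{\tilde\pi_1}\leqslant h_{\nu_1}.
\]
So all these numbers agree, and both $\tilde\pi_i$ respect the blocks. Step 2 now gives
\[
\HH(\pi_1)\leqslant\HH(\tilde\pi_2)\leqslant\HH(\pi_2)\leqslant\HH(\tilde\pi_1)\leqslant\HH(\pi_1).
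\]
By uniqueness of the maximizers, $\tilde\pi_i=\pi_i$. Hence $h_{\pi_1}=h_{\pi_2}$, and taking second derivatives gives $\sigma_{\pi_1}=\sigma_{\pi_2}$.
\end{proof}

\subsection{Small rates}

We next study when $\Sigma(m,ta)$, for small $t$, determines the law of $a$. For $m\in\MM$, let $\beta$ be the image of $m$ under $\logit$, and define distributions on $\R$ by
\[
L_j^m\coloneqq(-1)^j\beta^{(j)}+\Big(\frac{\Lambda^{(j)}}{\Lambda'}\,\beta\Big)',\qquad j\geqslant2.
\]

\begin{lemma}\label{lem:moments}
For $i=1,2$, let $(A_{i,r})_{r\geqslant1}$ be uniformly bounded centered random variables converging in law to $A_i$. Suppose that $\E[A_1^n]\neq\E[A_2^n]$ for some $n\geqslant2$, and let $t_r\downarrow0$. Then there is a non-zero vector $(e_2,\dots,e_n)$ with the following property. If $m\in\MM$ and $s>0$ satisfy $\Sigma(m,st_rA_{1,r})=\Sigma(m,st_rA_{2,r})$ for all $r$, then
\begin{equation}\label{eq:ode}
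\sum_{j=2}^ne_js^jL_j^m=0.
\end{equation}
In particular, any such $m$ has a real-analytic density on $(0,1)$.
\end{lemma}

\begin{proof}
Put $d_{j,r}\coloneqq t_r^j(\E[A_{1,r}^j]-\E[A_{2,r}^j])/j!$ and $D_r\coloneqq\max_{2\leqslant j\leqslant n}|d_{j,r}|$. Then $t_r^{n+1}=o(D_r)$. Along a subsequence, $d_{j,r}/D_r\to e_j$, and the limit vector is non-zero.

Fix $\varphi\in C_c^\infty(\R)$ and $c\in(0,1)$. Let $\alpha_i=\Law(st_rA_{i,r})$ and $\alpha^u=u\alpha_1+(1-u)\alpha_2$ for $u\in[0,1]$. Define $b=b(u)$ by $\int\Lambda(z+b)\,\alpha^u(dz)=c$. Implicit differentiation gives
\[
\frac d{du}\int\varphi(z+b)\,\alpha^u(dz)=\int\big(\varphi(z+b)-R\,\Lambda(z+b)\big)(\alpha_1-\alpha_2)(dz),
\qquad R\coloneqq\frac{\int\varphi'(z+b)\,\alpha^u(dz)}{\int\Lambda'(z+b)\,\alpha^u(dz)}.
\]
By Taylor's formula in $z$, the right-hand side is
\[
\sum_{j=2}^ns^jd_{j,r}\big(\varphi^{(j)}(b)-R\,\Lambda^{(j)}(b)\big)+O(t_r^{n+1}).
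\]
Only $c$ in a fixed compact subset of $(0,1)$ contribute. There the error term is uniform, and as $r\to\infty$ we have $b\to\logit c$ and $R\to(\varphi'/\Lambda')(\logit c)$ uniformly in $c$ and $u$. Integrating with respect to $du\,m(dc)$ and dividing by $D_r$, we obtain
\[
0=\sum_{j=2}^ne_js^j\int\Big(\varphi^{(j)}-\frac{\Lambda^{(j)}}{\Lambda'}\varphi'\Big)\,d\beta,
\]
which is \eqref{eq:ode}. This is a linear differential equation for $\beta$ of order $\max\{j:e_j\neq0\}\geqslant2$. Its coefficients are analytic, and the leading one is a non-zero constant. So every distributional solution is an analytic function.
\end{proof}

\begin{lemma}\label{lem:nonzero}
Suppose that $m\in\MM$ has a density $\rho$ which extends analytically to a neighbourhood of $0$, with $\rho(0)\neq0$ and $\rho'(0)\neq0$. Then $L_j^m\neq0$ for every $j\geqslant2$.
\end{lemma}

\begin{proof}
Here $\beta=\rho(\Lambda)\Lambda'$, and $L_j^m$ is the derivative of $W_j\coloneqq(-1)^j\beta^{(j-1)}+\rho(\Lambda)\Lambda^{(j)}$. Near $-\infty$, all terms are convergent power series in $e^z$. From $\Lambda(z)=e^z-e^{2z}+\cdots$ we get
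\[
\rho(\Lambda)\Lambda^{(j)}=\rho(0)e^z+\big(\rho'(0)-2^j\rho(0)\big)e^{2z}+\cdots,\qquad j\geqslant1,
\]
the case $j=1$ being $\beta$ itself. Hence $W_j=2\rho(0)e^z+\cdots$ for even $j$, and $W_j=(1-2^{j-1})\rho'(0)e^{2z}+\cdots$ for odd $j\geqslant3$. Neither is constant.
\end{proof}

\section{Proof of the rigidity result}

Sufficiency in Theorem \ref{thm:rigid} follows from Theorem \ref{thm:sym}. For necessity we fix two equivalent strictly irreducible pairs, which we may assume to be centered. Put $m_i=m_{\nu_i}$, and choose $\theta_*$ as in Lemma \ref{lem:exist} for both pairs.

For $\theta\leqslant\theta_*$, apply Proposition \ref{prop:transfer} to the blocks $(0,\theta)$ and $(\theta,1)$ with rates $0$ and $1$. It gives $h_{\nu_1}(\theta)=h_{\nu_2}(\theta)$. The same argument applies near $1$. In view of \eqref{eq:h} and \eqref{eq:ends},
\begin{equation}\label{eq:tails}
m_1=m_2\ \text{ on }(0,\theta_*)\cup(1-\theta_*,1),\qquad\conv(\supp\nu_1)=\conv(\supp\nu_2).
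\end{equation}
We distinguish three cases, according to the behaviour of $m_1$ near $0$ and $1$.

\subsection{A non-uniform end}

\begin{proposition}\label{prop:generic}
If there is no interval $(0,\theta)$ on which $m_1$ is a multiple of $\lambda$, then the two pairs are equal.
\end{proposition}

\begin{proof}
Put $\theta=\theta_*/2$ and $J_0=(\theta,1)$. Let $a_i$ solve $|J_0|\Gamma_{m_i^{J_0}}(a_i)=\id$. We first show that $a_1$ and $a_2$ have the same law. Suppose not. As both are bounded and centered, their moments of some order $n\geqslant2$ differ.

Divide $(0,\theta)$ into finitely many blocks $J$, and choose numbers $s_J>0$. Give $J$ the rate $ts_J$ and $J_0$ the rate $1$. At $t=0$ the block equations are regular, with solutions $a_i$. So for small $t>0$ they have solutions $a_{i,t}$, which converge to $a_i$ as $t\to0$. By \eqref{eq:tails}, $m_1^J=m_2^J$ for $J\neq J_0$. Proposition \ref{prop:transfer} and Lemma \ref{lem:moments} therefore yield a non-zero vector $e$, depending on the blocks and on $s$, such that
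\begin{equation}\label{eq:system}
\sum_{j=2}^ne_j\,s_J^j\,L_j^{m_1^J}=0\qquad\text{for every block }J\neq J_0.
\end{equation}

Taking the single block $(0,\theta)$, we see that $m_1$ has an analytic density $\rho$ on this interval. By assumption $\rho$ is not constant. Now cut $(0,\theta)$ at $n-1$ points where $\rho\rho'\neq0$, and let $J_2,\dots,J_n$ be the blocks which have these points as left endpoints. By Lemma \ref{lem:nonzero}, the distributions $L_j^{m_1^{J_l}}$ are non-zero. A real vector space is not a finite union of hyperplanes, so there are test functions $\varphi_l$ such that
\[
\gamma_{lj}\coloneqq\big\langle L_j^{m_1^{J_l}},\varphi_l\big\rangle\neq0,\qquad2\leqslant l,j\leqslant n.
\]
The determinant of $(s_{J_l}^j\gamma_{lj})_{l,j}$ is a non-zero polynomial in $s$, because different permutations contribute different monomials. Choose positive $s$ for which it does not vanish. Then \eqref{eq:system} forces $e=0$, a contradiction.

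So $a_1$ and $a_2$ have a common law $\alpha$. Let $\beta_i$ be the image of $m_i^{J_0}$ under the homeomorphism $c\mapsto b_c(a_1)=b_c(a_2)$. Proposition \ref{prop:transfer}, with $t=0$, gives $\alpha*(\beta_1-\beta_2)=0$. Since $m_1=m_2$ on $(0,2\theta)$, the support of $\beta_1-\beta_2$ is bounded from below. By Titchmarsh's theorem, distributions with support bounded from below have no zero divisors under convolution \cite[Chapter VI]{Sch66}. Hence $\beta_1=\beta_2$, so $m_1=m_2$ and $\nu_1=\nu_2$.

Finally, the equation for $a_i$ reads $g(a_i)=\id$, with a function $g$ which depends only on $\alpha$ and $m_i$. Thus $\mu_1=g(\alpha)=\mu_2$.
\end{proof}

\subsection{A uniform end}

\begin{proposition}\label{prop:uniform}
If $m_1=\kappa\lambda$ on a neighbourhood of $0$ for some $\kappa>0$, then \ref{rig:eq} or \ref{rig:refl} of Theorem \ref{thm:rigid} holds.
\end{proposition}

\begin{proof}
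\emph{Step 1: analytic continuation.} Choose $\theta\leqslant\theta_*$ with $m_1=m_2=\kappa\lambda$ on $(0,2\theta)$. Put $J_0=(\theta,1)$ and $\bar m_i=|J_0|m_i^{J_0}$. By Lemmas \ref{lem:analytic} and \ref{lem:exist}, the equation
\begin{equation}\label{eq:w}
w\,\Gamma_\lambda(a)+\Gamma_{\bar m_i}(a)=\id
\end{equation}
has a unique solution $a_{i,w}$ for each $w>0$, and this solution is analytic in $w$. If $w=\kappa\delta^2$ with $0<\delta<\theta$, then \eqref{eq:w} is the block equation for the blocks $(0,\theta-\delta)$, $(\theta-\delta,\theta)$, $J_0$ with rates $0,1,1$. For these $w$, Proposition \ref{prop:transfer} gives
\begin{equation}\label{eq:two}
\Sigma(\lambda,a_{1,w})=\Sigma(\lambda,a_{2,w}),\qquad\Sigma(\bar m_1,a_{1,w})=\Sigma(\bar m_2,a_{2,w}).
\end{equation}
A measure $\Sigma(m,a)$ is determined by the numbers $\iint f_c(a)^j(1-f_c(a))\,d\mu\,m(dc)$, $j\geqslant1$. By \eqref{eq:f}, the integrand is $c(1-c)$ times a polynomial in $c$ and $N(c,a)$, so these numbers are analytic in $a$. Hence \eqref{eq:two} holds for all $w>0$.

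\smallskip\noindent\emph{Step 2: large $w$.} With $t=1/w$, equation \eqref{eq:w} becomes $\Gamma_\lambda(a)+t\,\Gamma_{\bar m_i}(a)=t\id$. The derivative of $\Gamma_\lambda$ at $0$ is $\int_0^1c(1-c)\,dc=\frac16$ times the identity. The implicit function theorem and uniqueness give $a_{i,1/t}=6t\id+O(t^2)$. Letting $t\to0$ in the second identity of \eqref{eq:two}, we obtain $\bar m_1=\bar m_2$. Hence $m_1=m_2$ and $\nu_1=\nu_2$.

If $\mu_1\neq\mu_2$, then Lemma \ref{lem:moments} applies to the random variables $a_{i,1/t}/t$, along a sequence $t\downarrow0$. It shows that $m_1$ has an analytic density on $(\theta,1)$. This density equals $\kappa$ on $(\theta,2\theta)$, so $m_1=\kappa\lambda$ on all of $(0,1)$. That is, $\nu_1$ is uniform.

\smallskip\noindent\emph{Step 3: the uniform case.} Let $m_1=m_2=\kappa\lambda$. We now put $t=6/(w+\kappa|J_0|^2)$, so that \eqref{eq:w} reads $6\,\Gamma_\lambda(a)=t\id$. Let $\tilde a$ be a copy of $a$, with $a,\tilde a,Z$ independent. The image of $\lambda$ under $c\mapsto b_c(a)$ is the law of $Z-\tilde a$. Therefore $\Sigma(\lambda,a)=\Law(a-\tilde a+Z)$. The characteristic function of $Z$ has no zeros, so by \eqref{eq:two} the function $s\mapsto|\E[e^{\mathrm isa}]|^2$ is the same for both pairs.

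We expand it in $t$, omitting the index of the pair. We have $\Gamma_\lambda(a)(x)=\E[\chi(a(x)-\tilde a)]$, where
\[
\chi(z)\coloneqq\E[\Lambda(z+Z)]-\tfrac12=\tfrac16\big(z-\tfrac1{30}z^3\big)+O(z^5).
\]
Indeed, $\chi$ is odd, $\chi'(0)=\int(\Lambda')^2=\frac16$ and $\chi'''(0)=-\int(\Lambda'')^2=-\frac1{30}$. With $X=\id$ it follows that
\[
a/t=X+\tfrac{t^2}{30}\big(X^3+3\E[X^2]X-\E[X^3]\big)+O(t^4).
\]
Let $\Psi$ be the characteristic function of $\mu$, and let $D=|\Psi|^2$. Then
\[
\big|\E[e^{\mathrm isa/t}]\big|^2=D(s)+t^2s\Big(\tfrac1{10}\E[X^2]D'(s)-\tfrac1{15}\operatorname{Re}\big(\overline{\Psi(s)}\,\Psi'''(s)\big)\Big)+O(t^4).
\]
So the two pairs have the same $D$, hence the same $\E[X^2]$, and the same $\operatorname{Re}(\overline\Psi\,\Psi''')$. Since
\[
D'''=2\operatorname{Re}(\overline\Psi\,\Psi''')+3\big(|\Psi'|^2\big)'\qquad\text{and}\qquad\Psi'(0)=0,
\]
they also have the same $|\Psi'|^2$. Near $0$, write $\Psi_i=\sqrt D\,e^{\mathrm i\vartheta_i}$ with $\vartheta_i$ analytic and $\vartheta_i(0)=0$. Then $|\Psi_i'|^2=((\sqrt D)')^2+D(\vartheta_i')^2$, so $(\vartheta_1')^2=(\vartheta_2')^2$. By analyticity, $\vartheta_2=\vartheta_1$ or $\vartheta_2=-\vartheta_1$. As the $\Psi_i$ are entire, $\mu_2$ is either $\mu_1$ or its reflection.
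\end{proof}

\subsection{Atoms at both ends}

\begin{proposition}\label{prop:atoms}
If $m_1$ vanishes near $0$ and near $1$, then \ref{rig:eq} or \ref{rig:conj} of Theorem \ref{thm:rigid} holds.
\end{proposition}

\begin{proof}
By \eqref{eq:tails}, both $m_i$ have compact support in $(0,1)$. So both $\nu_i$ have the same compact interval as the convex hull of their support, with atoms at its endpoints. After scaling, this interval is $[-p,1-p]$. Then $m_i$ is a probability measure, and it has mean $p$ by \eqref{eq:ends}. Let $X_i$ and $W_i$ be independent, with $X_i\sim\mu_i$ and $W_i+p\sim m_i$. By the definition of the conjugate, $W_i\sim\nu_i^\dagger$.

Choose $\theta_0\in(0,\theta_*]$ such that $X_i+p$ and $W_i+p$ take values in a compact subset of $(\theta_0,1-\theta_0)$. Fix $\theta\in(0,\theta_0)$. For $0\leqslant\tau<1/(1-\theta_0-\theta)$, put
\[
F_\tau(c,a)\coloneqq c+(c-\theta)\big(1-\tau(c-\theta)\big)N\big(\tau(c-\theta),a\big),\qquad c\in(\theta_0,1-\theta_0),
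\]
and consider the equation
\begin{equation}\label{eq:tau}
\int\big(F_\tau(c,a)-c\big)\,m_i(dc)=\id.
\end{equation}
For $\tau>0$, this is $|J|\Gamma_{m_i^J}(a)=\id$ with $J=(\theta,\theta+1/\tau)$, and Lemma \ref{lem:exist} provides a solution. For $\tau=0$ we have $N(0,a)=e^a/\E[e^a]-1$, and the equation reads $(p-\theta)N(0,a)=X_i$. It is solved by $\log(X_i+p-\theta)$ minus its mean, a bounded function. By Lemma \ref{lem:analytic}, the solution $a_{i,\tau}$ is unique and analytic in $\tau$, including at $\tau=0$. Hence the moments of $F_\tau(c,a_{i,\tau})(x)$ under $\mu_i(dx)\,m_i(dc)$ are analytic in $\tau$.

If $1-\theta_0<\theta+1/\tau<1$, then \eqref{eq:tau} is the block equation for $J$ and its two neighbours in $(0,1)$, with all rates equal to $1$. The neighbours carry no mass. On $J$ we have $F_\tau(c,a)=\theta+|J|f_{(c-\theta)/|J|}(a)$. So for these $\tau$, Proposition \ref{prop:transfer} shows that the moments are the same for $i=1,2$. By analyticity they are the same at $\tau=0$, where
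\[
F_0(W_i+p,a_{i,0})=p+X_i+W_i+\frac{X_iW_i}{p-\theta}.
\]
Thus the moments of $X_i+W_i+\varepsilon X_iW_i$ do not depend on $i$, for all $\varepsilon=1/(p-\theta)$ with $0<\theta<\theta_0$. As they are polynomials in $\varepsilon$, the same holds for every real $\varepsilon$.

Evaluate the Laplace transform and its $\varepsilon$-derivative at $\varepsilon=0$. We find that
\[
\E[e^{sX_i}]\,\E[e^{sW_i}]\qquad\text{and}\qquad\E[X_ie^{sX_i}]\,\E[W_ie^{sW_i}]
\]
do not depend on $i$. Let $u_i$ and $w_i$ be the logarithmic derivatives of $s\mapsto\E[e^{sX_i}]$ and $s\mapsto\E[e^{sW_i}]$. Then $u_1+w_1=u_2+w_2$ and $u_1w_1=u_2w_2$, so that
\[
(u_1-u_2)(u_1-w_2)=0\qquad\text{on }\R.
\]
Both factors are analytic, so one of them vanishes identically. If $u_1=u_2$, then $w_1=w_2$ and the pairs are equal. If $u_1=w_2$, then $w_1=u_2$. This means that $\mu_1=\nu_2^\dagger$ and $\nu_1^\dagger=\mu_2$.
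\end{proof}

\subsection{Proof of Theorem \ref{thm:rigid}}

\begin{proof}[Proof of Theorem \ref{thm:rigid}]
It remains to check that the three cases are exhaustive. If $m_1$ does not vanish on any neighbourhood of $0$, then Proposition \ref{prop:generic} or Proposition \ref{prop:uniform} applies. If it does not vanish on any neighbourhood of $1$, we first reflect all four marginals in the origin. This preserves equivalence, and replaces $m_i$ by its image under $c\mapsto1-c$. In the remaining case Proposition \ref{prop:atoms} applies.
\end{proof}

\end{document}
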